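# NEAREST NEIGHBOR GRAPHS ON THE SPHERE: THE EXACT THRESHOLD FOR INFINITE-DIMENSIONAL BEHAVIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be independent and uniform on the sphere $S^d$, $d\ge2$, and join each point to its first nearest neighbor. The law of the whole graph, with edge lengths measured by volume, is compared with its infinite-dimensional version, in which all interpoint distances are independent. As $n\to\infty$, uniformly in $d$, the total variation distance between the two laws is $2\Phi(\kappa\sqrt n\,(q_{n,d}-\frac12))-1+o(1)$. Here $q_{n,d}$ is the mutual neighbor probability and $\kappa\approx2.10$ is explicit. The distance falls from 1 to 0 in a window of bounded width around an explicit dimension $d_n\approx12.36\log n-26.26\log\log n$. The exponent at which it decays for larger multiples of $\log n$ is also found. With two neighbors per point there is no threshold of order $\log n$.

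NEAREST NEIGHBORS; GEOMETRIC PROBABILITY; TOTAL VARIATION; RANDOM LINK MODEL

## 1. Introduction and motivation

Many procedures use the positions of a sample only through the graph that joins each observation to its nearest neighbor. Examples are counts of reciprocal pairs in ecology (Clark and Evans (1955)), the one-neighbor two-sample test (Schilling (1986b)) and the dependence coefficient of Azadkia and Chatterjee (2021). Their null distributions involve geometric probabilities that change with the dimension. Schilling (1986a) evaluated the two basic ones, for mutual and for shared neighbors. He found simple limits as the dimension grows, observed that these are accurate in rather low dimensions, and concluded that in high dimension different points choose their neighbors almost independently.

Such limits concern two or three points at a time, and they are taken after the sample size has become infinite. They do not say whether, for $n$ points in dimension $d$, a given statistic may be referred to its infinite-dimensional distribution. We answer this question for all statistics of the first-neighbor graph at once, for uniform points on a sphere. This model covers spherically symmetric observations compared by angle, and independent Gaussian variables compared by sample correlation.

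Let $\mu$ be the uniform law on $S^d\subset\mathbb R^{d+1}$, $d\ge2$, and put $\nu=n\mu$. Distances are measured on the volume scale
$$T(x,y)=\nu\{z:\|z-x\|<\|y-x\|\}.$$
For $X_1,\dots,X_n$ independent with law $\mu$, each $T_{ij}=T(X_i,X_j)$ is uniform on $[0,n]$. Let $G$ be the graph on $\{1,\dots,n\}$ that joins each $i$ to the $j\ne i$ minimizing $T_{ij}$, with every edge marked by its length $T_{ij}$. Write $P=P_{n,d}$ for the law of $G$.

Write $Q=Q_n$ for the law of $G$ when the $T_{ij}$, $i<j$, are instead independent and uniform on $[0,n]$. This *random link model* is the limit of $P_{n,d}$ as $d\to\infty$ with $n$ fixed.

Let $q_{n,d}$ be the probability that $X_1$ is the nearest neighbor of its own nearest neighbor; in Schilling's notation it is $(n-1)p_1(1,1)$. Our main result is that this one number asymptotically determines $\|P-Q\|=\sup_A|P(A)-Q(A)|$:
$$\sup_{d\ge2}\Big|\,\|P_{n,d}-Q_n\|-\big\{2\Phi\big(\kappa\sqrt n\,(q_{n,d}-\tfrac12)\big)-1\big\}\Big|\longrightarrow0 .$$
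Here $\Phi$ is the standard normal distribution function. Thus the infinite-dimensional approximation becomes valid for every statistic of $G$ exactly when it becomes valid for the number of mutual pairs. This happens near $d=12.36\log n$, where the graph of first and second neighbors still contains $n^{1/2+o(1)}$ triangles and is plainly geometric.

The proof lets the edges appear in order of length and compares their rates of appearance under the two laws. The geometric rate is governed by two probabilities of inserting a small tree into the rest of the sample. Bounding their fluctuations separately would not suffice, but the leading fluctuations cancel, and the means differ by an explicit term coming from triangles.

Section 2 treats overlaps of caps and the mutual neighbor probability. Section 3 reduces the problem to insertion probabilities, which are estimated in Section 4. The main theorems are in Section 5. Section 6 discusses earlier work and the case of two neighbors.

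## 2. Mutual neighbor probabilities

In Sections 2–4 we assume, unless otherwise stated, that $n\to\infty$ and $d/\log n\to\alpha\in(0,\infty]$. For finite $\alpha$ put
$$c=(1-e^{-2/\alpha})^{1/2},\qquad b=\frac{c}{1+2c},\qquad \beta=\beta(\alpha)=\frac\alpha2\log\frac{(1+c)^2}{1+2c},$$
so that $0<b<\frac13$ and $0<\beta<1$. Put $\beta(\infty)=1$, and
$$\varepsilon=n^{-\beta},\qquad L=10\log n .$$

We write $U\prec U'$, or $U=O_\prec(U')$, if $\Pr(|U|>n^\eta U')=O(n^{-A})$ for all $\eta,A>0$, uniformly in all parameters. For nonrandom quantities this means $|U|\le n^{o(1)}U'$.

The symbol $\delta$ stands for $n^{-\eta}$, where $\eta>0$ depends only on $\alpha$ and may decrease from line to line. Put $\rho=\delta$ if $\alpha<\infty$ and $\rho=1$ if $\alpha=\infty$. We may assume that $\varepsilon\le\delta$ and
$$n^{-1}\le v_0:=(\varepsilon/n)^{1/2}\le\rho\varepsilon .$$
Points are called *separated* if their mutual distances satisfy $T\ge n^{-1000}$.

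Let $B_t(x)=\{z:T(x,z)<t\}$, so that $\nu(B_t(x))=t$. Let $S_t(x,\cdot)$ be the uniform law on the boundary of this cap. A draw from it is a *step of length $t$* from $x$.

A coordinate of a uniform point of $S^d$ has tail $\Psi_d(x)=C_d\int_x^1(1-u^2)^{d/2-1}du$, where $C_d\sim(d/2\pi)^{1/2}$. The substitution $1-u^2=(1-x^2)e^{-2r/d}$ shows that $\Psi_d(x)\le(1-x^2)^{d/2}$ for $0\le x<1$, and that
$$\Psi_d(x)\sim\frac{C_d}{xd}(1-x^2)^{d/2}\qquad\text{as }x\sqrt d\to\infty. \tag{2.1}$$
Define $c_t$ by $n\Psi_d(c_t)=t$. Then $T(x,y)=t$ means $x\cdot y=c_t$.

Let $\ell_t(s)$ be the probability that independent steps of lengths $s$ and $t$ from one point end within distance $t$ of each other. Equivalently, $\ell_t(s)=S_t(y,B_t(x))$ when $T(x,y)=s$. By the spherical law of cosines,
$$\ell_t(s)=\Psi_{d-1}\Big(\frac{c_t}{\sqrt{1-c_t^2}}\sqrt{\frac{1-c_s}{1+c_s}}\Big). \tag{2.2}$$
For $t<n/2$ this increases in $t$ and decreases in $s$. Write $\ell=\ell_L$ and $\lambda=\ell_1(1)$.

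**Lemma 2.1.**

(i) *We have $\lambda=n^{-\beta+o(1)}$ and $\ell(s)\prec\varepsilon(1+s^{-1/3})$. Also $\ell(s)\le\delta$ for $s\ge n^{-1000}$.*

(ii) *Let $y_0,\dots,y_r$, $r\ge1$, be a walk with independent steps of prescribed lengths in $[s,L]$, where $s\ge n^{-3}$. The probability that $y_0,y_r$ are not separated is $\prec n^{-997}$, and*
$$E\ell(T(y_0,y_r))\prec\varepsilon(1+s^{-1/2}).$$
*If $r\ge2$, the right side may be multiplied by $\rho$.*

(iii) *If $\alpha<\infty$, then $\ell_t(s)/\lambda\to s^{-b}t^{1-2b}$ for fixed $s,t>0$, and $\ell_t(s)\le C\lambda(1+t)(1+s^{-2/5})$ for $0<s\le t\le L$.*

*Proof.* By (2.1), $(1-c_s^2)^{d/2}=sn^{-1+o(1)}$ uniformly for $n^{-1000}\le s\le n^{1/2}$.

(i) If $\alpha=\infty$, then $c_s\to0$ in this range. The argument in (2.2) for $t=L$ is then asymptotic to $c_L$, so $\ell(s)=n^{-1+o(1)}$. The same holds for $\lambda$.

If $\alpha<\infty$, then for $s$ up to a small power of $n$,
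$$\ell(s)=n^{o(1)}f(c_s)^{d/2},\qquad f(u)=\frac{1+u-2c^2}{(1-c^2)(1+u)},$$
and similarly $\lambda=n^{o(1)}f(c)^{d/2}=n^{-\beta+o(1)}$. The function $f$ is strictly increasing with $f(1)=1$, which gives $\ell(n^{-1000})\le\delta$. The derivative of $f(u)^3(1-u^2)$ has the sign of $c^2(3-u)-u(1+u)$, and for $u\ge c$ this is at most $-u(1-u)^2$. Hence $s\,\ell(s)^3\prec\varepsilon^3$ for $n^{-3}\le s\le1$.

In both cases larger $s$ are covered by monotonicity, and smaller $s$ by $\ell\le1$.

(ii) Let the last step have length $s'$, and let $n^{-1000}\le u<s'$. Conditionally on the earlier steps, the Cauchy–Schwarz inequality gives
$$y_0\cdot y_r\le\{c_{s'}^2+(1-c_{s'}^2)\zeta_+^2\}^{1/2},$$
where $\zeta$ has tail $\Psi_{d-1}$. Therefore $T=T(y_0,y_r)$ satisfies
$$\Pr(T<u)\le\Big(\frac{1-c_u^2}{1-c_{s'}^2}\Big)^{(d-1)/2}\prec\frac us .$$
This proves the first assertion. With (i) it also gives
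$$\{E\ell(T)^2\}^{1/2}\prec\varepsilon(1+s^{-1/3}). \tag{2.3}$$

It remains to gain a factor $\delta$ when $r\ge2$ and $\alpha<\infty$. Fix a small $\eta_0>0$. If $s\le n^{-\eta_0}$, the gain is contained in (2.3). Otherwise the last two steps give $y_0\cdot y_r\le c_s^2+|\zeta|+|\zeta'|$, with $\zeta'$ distributed as $\zeta$. Since $c^2<c$, the difference $c_{n^{\eta_0}}-c_s^2$ is bounded below by a positive constant when $\eta_0$ is small. Thus $\Pr(T<n^{\eta_0})\le\delta$. Also $\ell(n^{\eta_0})\le\delta\varepsilon$, because $f$ is strictly increasing. Apply (2.3) and Cauchy–Schwarz on the event $\{T<n^{\eta_0}\}$.

(iii) By (2.1), $\Psi_d'(x)/\Psi_d(x)\sim-xd/(1-x^2)$. Differentiating (2.2), we find that as $c_s,c_t\to c$,
$$\frac{\partial\log\ell_t(s)}{\partial\log s}\to-b,\qquad\frac{\partial\log\ell_t(s)}{\partial\log t}\to1-2b .$$
Integration gives the limit. For small $\eta_0$ it also gives the bound when $n^{-\eta_0}\le s\le1\le t\le L$. Part (i) covers $s<n^{-\eta_0}$, and monotonicity covers the remaining cases. ∎

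Splitting a lens along its bisector gives
$$\nu(B_t(x)\cap B_t(y))=2\int_0^t\ell_u(T(x,y))\,du\le2t\,\ell(T(x,y))\qquad(t\le L). \tag{2.4}$$
Put $\Lambda(x,y)=\nu(B_L(x)\cap B_L(y))$. For all $y$ and $z$,
$$\int\Lambda(x,y)\,\nu(dx)=L^2,\qquad\int_{B_L(z)}\Lambda(x,y)\,\nu(dx)\prec\varepsilon,\qquad\int\Lambda(x,y)^2\,\nu(dx)\prec\varepsilon. \tag{2.5}$$
The first relation is Fubini's theorem, and the second follows from (2.4) and Lemma 2.1(i). The third is the integral of the second over $z\in B_L(y)$.

When $T(x,y)=t$, the lens $B_t(x)\cap B_t(y)$ has measure $\Lambda_t=\int_0^t\ell_t(s)\,ds$. Conditioning on $T_{12}$ yields
$$q_{n,d}=\frac{n-1}{n}\int_0^n\Big(1-\frac{2t-\Lambda_t}{n}\Big)^{n-2}dt .$$
With the integrand replaced by $(1-2t/n)_+^{n-2}$, the right side is exactly $\frac12$. In every dimension $\Lambda_t\ge\lambda$ for $1\le t\le2$. Under our standing assumption, the two integrands differ by $(1+o(1))e^{-2t}\Lambda_t$ for $t\le L$, and the range $t>L$ contributes $O(n^{-9})$. Lemma 2.1 and dominated convergence now give the following result.

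**Theorem 2.1.** *There is an absolute constant $C$ such that $q_{n,d}-\frac12\ge\lambda/C$ for all $d\ge2$ and all large $n$. If $0<\alpha<\infty$, then*
$$q_{n,d}-\tfrac12\sim K_0\lambda=n^{-\beta+o(1)},\qquad K_0=\frac{\Gamma(3-3b)}{2^{3-3b}(1-b)} .$$
*If $\alpha=\infty$, then $q_{n,d}-\frac12\prec n^{-1}$.*

Under $Q$ the mutual neighbor probability is $(n-1)/(2n-3)=\frac12+O(n^{-1})$.

## 3. Growth of the nearest neighbor graph

Let $G_t$ be the forest formed by the edges of $G$ of length at most $t$. The *radius* $\tau_a$ of a vertex $a$ at time $t$ is the length of its shortest edge in $G_t$, or $t$ if it is isolated. A pair is *available* if at least one of its members is isolated. Every new edge is an available pair.

Let $F$ be a possible value of $G_t$. Up to null sets, $G_t=F$ if and only if the edges of $F$ have their prescribed lengths and
$$T_{aa'}>\max(\tau_a,\tau_{a'})\quad\text{for every pair }\{a,a'\}\text{ that is not an edge}. \tag{3.1}$$

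A *placement* of $F$ assigns a point $y_a\in S^d$ to each vertex. Let $\pi_F$ be the law under which each tree has an independent uniform root and is built from it by independent steps of the prescribed lengths. This law does not depend on the choice of roots. The variables $T_{aa'}$ along a fixed forest are independent and uniform on $[0,n]$. So under $P$, $G_t$ has density
$$p_t(F)=n^{-|F|}\,\pi_F\{\text{(3.1) holds}\}$$
with respect to the edge lengths, where $|F|$ is the number of edges.

An available pair $e$ therefore becomes an edge at rate $p_t(F+e)/p_t(F)$ under $P$, where $e$ is given length $t$. Under $Q$ the rate is $1/(n-t)$.

We introduce a third law, which includes the first geometric correction. For $\tau\le t$ let
$$h_\tau(s)=1\quad(s<\tau),\qquad h_\tau(s)=e^{-s}\quad(\tau\le s<t),\qquad h_\tau(s)=0\quad(s\ge t).$$
For $e=\{i,j\}$ with $i$ isolated, define the *score*
$$\phi_e=\int_0^t\ell_t(s)h_{\tau_j}(s)\,ds-\sum_{a\sim j}\ell_t(T_{aj}), \tag{3.2}$$
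the sum being over the current neighbors of $j$. If both vertices are isolated, their order does not matter. Let $P^*$ be the law with rates $\exp(\phi_e)/(n-t)$ for $t\le L$ and $1/(n-t)$ afterwards.

**Theorem 3.1.** $\|P-P^*\|^2\prec\rho\,n\varepsilon^2$.

The proof occupies this section and the next. The first lemma is a case of an inequality of Kabanov, Liptser and Shiryaev (1986).

**Lemma 3.1.** *Let two such growth processes have rates $r_e$ and $r'_e$, one of the two families being bounded on $[0,L]$. For a stopping time $\sigma\le L$ put*
$$\mathcal H=\int_0^\sigma\sum_e\big(\sqrt{r_e}-\sqrt{r_e'}\big)^2dt .$$
*The laws stopped at $\sigma$ are within total variation distance $4(E\mathcal H)^{1/2}$, where $E$ refers to the first process.*

*Proof.* Stop also when the integral reaches 1. This costs at most $\Pr(\mathcal H\ge1)\le(E\mathcal H)^{1/2}$, and lets us assume $\mathcal H\le1$. Let $p,p'$ be the densities of the stopped paths. The process with rates $(r_er_e')^{1/2}$ has density $(pp')^{1/2}e^{\mathcal H/2}$, which integrates to 1. Hence $\Delta^2=\int(\sqrt p-\sqrt{p'})^2$ satisfies
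$$\Delta^2=2\int\sqrt{pp'}\,(e^{\mathcal H/2}-1)\le2\int\sqrt{pp'}\,\mathcal H\le2E\mathcal H+2\Delta(E\mathcal H)^{1/2}.$$
So $\Delta\le3(E\mathcal H)^{1/2}$, and $\Delta$ bounds the total variation distance. ∎

A component that has just received an edge is described by its *type* $\theta$. This is a tree on $\{1,\dots,m\}$, $m\ge2$, in which each vertex $k\ge2$ is attached to an earlier vertex by an edge of length $s_k$, with $s_2<\dots<s_m=t$. The radii are $\tau_1=s_2$ and $\tau_k=s_k$. The measure $d\theta$ sums over $m$ and the $(m-1)!$ choices of attachments, and integrates over the lengths.

Let $j$ be the neighbor of the last vertex. Let $\theta^0$ be $\theta$ without its last edge, and $\theta^-$ be $\theta$ without its last vertex, with radii unchanged. The *size* of a forest is its number of vertices plus the sum of their radii. Put
$$\omega(\tau)=\int_0^th_\tau(s)\,ds=\tau+e^{-\tau}-e^{-t},\qquad W^-=\exp\Big(-\sum_{a<m}\omega(\tau_a)\Big),$$
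$$v=e^{-t},\qquad W=vW^-,\qquad w=1+s_2^{-1/2},\qquad\tau^*=\max_{a<m}\tau_a .$$
Let $\Theta$ be the set of types with $s_2\ge n^{-3}$, $t\le L$ and $\operatorname{size}(\theta^-)\le60\log n$.

**Lemma 3.2.** *We have $\int_\Theta We^{\operatorname{size}(\theta)/10}d\theta\prec1$ and $\int_\Theta w^2e^{\tau^*}W^-d\theta\prec1$.*

*Proof.* The substitution $u=e^{-\tau}-e^{-t}$ gives $\int_0^te^{-\omega(\tau)}d\tau\le1-e^{-1}$. Since $\omega(\tau)\ge\tau$,
$$\int_0^te^{(1+\tau)/10-\omega(\tau)}d\tau\le e^{1/10}\big(1-e^{-1}+\tfrac19\big)<0.83 .$$
Fix $s_2$ and $t$. The $m-3$ intermediate lengths are ordered, so they and the attachments contribute at most $m^2(0.83)^{m-3}$, which is summable. The factor $e^{\tau^*}\le\sum_{a<m}e^{\tau_a}$ costs at most a further $CmL$, because $e^{\tau-\omega(\tau)}\le1$. The integrals over $s_2$ and $t$, and the term $m=2$, are $\prec1$ since $\int_{n^{-3}}^Lw^2ds_2\prec1$. ∎

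Now fix $\theta$, and take a sample of $n-m$ independent uniform points $X_l$. Let $\tau_l'$ be their radii at time $t$, computed within this sample, and put
$$\chi_\tau(y)=\mathbf 1\{T(y,X_l)\ge\max(\tau,\tau'_l)\text{ for all }l\}.$$
For a forest $H$ with radii, define
$$J_H=\int\prod_a\chi_{\tau_a}(y_a)\,\pi_H(dy).$$
The *insertion probability* $I_H$ is the same integral restricted to placements satisfying (3.1). Write $I,J$ when $H=\theta$; $I^0,J^0$ when $H=\theta^0$; and $I^-,J^-$ when $H=\theta^-$. Let $\phi$ be the score of the last edge, and put $g=e^\phi/(1-t/n)$. Section 4 proves the following estimate.

**Proposition 3.1.** *Uniformly for $\theta\in\Theta$, we have $EI\le2W$ for large $n$, and*
$$E\big(\sqrt I-\sqrt{gI^0}\big)^2\prec\rho\,\varepsilon^2w^2e^{\tau^*}W^- .$$

*Proof of Theorem 3.1.* Let $\sigma$ be the first time at which an edge shorter than $n^{-3}$ or a component of size greater than $60\log n$ appears, or $L$ if that is earlier. Apply Lemma 3.1 to $P$ and $P^*$. Times $t<n^{-3}$ contribute $O(n^{-2})$ to $E\mathcal H$.

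Suppose that adding $e$ to $F$ creates a component of type $\theta$, and let $F'$ be the rest of the forest. Let $p_t'(F')$ be its density as the graph of the remaining $n-m$ points alone. By (3.1),
$$p_t(F+e)=n^{1-m}p_t'(F')E(I\mid F'),\qquad n^{-1}p_t(F)=n^{1-m}p_t'(F')E(I^0\mid F').$$
The corresponding term of $E\mathcal H$ is $\{p_t(F+e)^{1/2}-(g\,p_t(F)/n)^{1/2}\}^2$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex, and a type has at most $n^m$ labelings. Integrating over all $F'$ gives
$$E\mathcal H\le O(n^{-2})+n\int_\Theta E\big(\sqrt I-\sqrt{gI^0}\big)^2d\theta\prec\rho\,n\varepsilon^2,$$
by Proposition 3.1 and Lemma 3.2.

It remains to bound the $P$-probability that stopping loses part of $G$. A short edge has probability $O(n^{-2})$, and an isolated vertex at time $L$ has probability $O(n^{-9})$. By the same counting as above, a large component stops the process with probability at most
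$$n\int_\Theta\mathbf 1\{\operatorname{size}(\theta)>60\log n\}\,EI\,d\theta\prec n^{-5}.\qquad∎$$

## 4. Insertion probabilities

Fix $\theta\in\Theta$. All estimates below hold for samples of $n-O(\log n)$ points.

**4.1. Approximate independence.** Consider points $y_a$ with radii $\tau_a\le t$, of total size at most $150\log n$. Put
$$R=\bigcup_aB_t(y_a),\qquad U=\bigcup_aB_{\tau_a}(y_a),\qquad r(x)=\min_aT(x,y_a),$$
$$h(x)=\max_ah_{\tau_a}(T(x,y_a)),\qquad\Lambda_R(x)=\nu(B_t(x)\cap R),\qquad\Sigma=\sum_{a<a'}\Lambda(y_a,y_{a'}).$$
Thus $h=1$ on $U$, $h=e^{-r}$ on $R\setminus U$, and $h=0$ elsewhere. Let $W_0=\exp(-\sum_a\omega(\tau_a))$, and note that $W_0\ge n^{-150}$.

The event $\mathcal E=\{\prod_a\chi_{\tau_a}(y_a)=1\}$ says that $U$ contains no sample point and that each sample point $x\in R$ has a *guard*, meaning another sample point within distance $r(x)$ of it.

This event is determined by the sample in the set $R'$, the union of $R$ and the caps $B_t(x)$ around the sample points $x\in R$. If $R'$ contains $k$ points, the likelihood ratio of this configuration, for a sample of $N$ points against a Poisson process of intensity $\nu$, is
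$$n^{-k}N(N-1)\cdots(N-k+1)\,(1-\mu(R'))^{N-k}e^{\nu(R')}.$$
In both models $k\prec1$ and $\nu(R')\prec1$, so the ratio is $1+O_\prec(n^{-1})$. By the lower bound in the next lemma, the exceptional events are negligible. We may therefore compute $\Pr(\mathcal E)$ for the Poisson process, with relative error $\prec n^{-1}$.

We use two inequalities for increasing events of a Poisson process. They are positively correlated (Harris; see Last and Penrose (2018)). The probability that they occur on disjoint sets of points is at most the product of their probabilities (the BK inequality; van den Berg (1996)).

**Lemma 4.1.** *Let $Z$ be a set of at most three points and put $B_Z=\bigcup_{z\in Z}B_t(z)$. Let the Poisson intensity $\nu'\le\nu$ agree with $\nu$ outside $B_Z$. Whether or not points of $Z$ are allowed as additional guards,*
$$-O_\prec(\varepsilon)\le\log\frac{\Pr(\mathcal E)}{W_0}\le\Sigma+\sum_{z\in Z}\Lambda_R(z)+O_\prec(\varepsilon).$$

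*Proof.* Note first that
$$\sum_a\omega(\tau_a)-\Sigma\le\int h\,d\nu\le\sum_a\omega(\tau_a). \tag{4.1}$$
Condition on the set $\xi$ of points in $R$. A point $x\in R\setminus U$ has no guard outside $R$ with probability at most
$$\exp\{-\nu'(B_{r(x)}(x)\setminus R)\}\le h(x)+\Lambda_R(x)+\sum_{z\in Z}\Lambda(x,z).$$
Apply the Harris inequality, average over $\xi$, and use (2.5). This gives $\Pr(\mathcal E)\ge\exp\{-\int h\,d\nu-O_\prec(\varepsilon)\}$, and the lower bound follows from (4.1).

For the upper bound, link two points of $\xi$ when they are within distance $t$. The linked points can be partitioned into stars with at least two vertices each. On $\mathcal E$, every other point of $\xi$ either lies in $B_Z$, and is made a singleton, or has a guard outside $R$. Choose one such guard for each, and group these points by their guards. Different groups then have different guards.

By the BK inequality, $\Pr(\mathcal E\mid\xi)$ is at most the sum over partitions of $\xi$ of a product of block weights. A singleton $\{x\}$ has weight $1-h(x)\mathbf 1\{x\notin B_Z\}$. A larger block $C$ has weight
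$$\nu\Big(\bigcap_{x\in C}B_t(x)\Big)+\sum_{x\in C}\mathbf 1\{C\subset B_t(x)\}.$$
Averaging over $\xi$ by the exponential formula gives
$$\log\Pr(\mathcal E)\le-\int_{R\setminus B_Z}h\,d\nu+\int(e^{\Lambda_R}-1-\Lambda_R)\,d\nu+\int_R(e^{\Lambda_R}-1)\,d\nu .$$
We always have $\Lambda_R\le L$. By Lemma 2.1(i), $\Lambda_R\le1$ outside a set of $\nu$-measure $\prec n^{-1000}$. So the last two integrals are $\prec\varepsilon$ by (2.5), and (4.1) finishes the proof. ∎

Let $H$ be a forest of size at most $150\log n$ with edge lengths in $[s_2,t]$. We allow vertices that carry no radius and no factor $\chi$. Let $W_H$ be the corresponding value of $W_0$.

On separated placements $\Sigma\le\delta$. By Lemma 2.1(ii), the other placements have probability $\prec n^{-997}$. By that lemma, (2.4) and (2.5), $\int\Sigma\,d\pi_H\prec\varepsilon w$. Hence, for every set $\mathcal A$ of placements,
$$E\int_{\mathcal A}\prod_a\chi_{\tau_a}(y_a)\,d\pi_H=W_H\{\pi_H(\mathcal A)(1+O(\delta))+O(n^{-100})\}, \tag{4.2}$$
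and
$$EJ_H=W_H\{1+O_\prec(\varepsilon w)\}. \tag{4.3}$$
In particular $EI\le2W$.

We also have, for $H=\theta$ or $\theta^0$,
$$\pi_H\{\text{(3.1) fails}\}+|\phi|+|g-1|\prec\min(\delta,\varepsilon w). \tag{4.4}$$
For $\phi$ and $g$ this follows from Lemma 2.1(i). For the first term, take nonadjacent $a,a'$ in one tree with $\tau_a\ge\tau_{a'}$, and let $a''$ follow $a$ on the path to $a'$. The edge $aa''$ has length at least $\tau_a$. So this pair violates (3.1) with probability at most $E\ell(T(y_{a''},y_{a'}))$, to which Lemma 2.1 applies. A pair in different trees violates (3.1) with probability at most $L/n$.

**4.2. The first-order term.**

**Lemma 4.2.** $EI-g\,EI^0\prec\rho\,\varepsilon wW$.

*Proof.* We work with the Poisson process. Fix a placement $y$ of $\theta^-$ and a position $z$ for the last vertex, all these points being separated. Use the notation of Section 4.1 for $y$, and put $B=B_t(z)$.

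For $0\le u\le1$, let $\psi(u)$ be the probability of $\mathcal E$ when the intensity on $B$ is multiplied by $u$. By Lemma 4.1, $\psi(u)=W^-(1+O(\delta))$. Since $\chi_t(z)$ indicates that $B$ is empty, $E[\mathbf 1_{\mathcal E}\chi_t(z)]=v\psi(0)$. The Poisson differentiation formula (Last and Penrose (2018), Chapter 19) reads
$$\psi'(u)=\int_B\big\{{\Pr}_u(\mathcal E\text{ holds after adding }x)-\psi(u)\big\}\,\nu(dx).$$
Points $x$ not separated from $y$ and $z$ have negligible measure. Adding any other $x$ can act in two ways.

It destroys $\mathcal E$ exactly when $x\in U$, or when $x\in R\setminus U$ and $B_{r(x)}(x)$ is empty. That cap has total intensity $r(x)+O(\delta)$, and conditioning on its emptiness deletes the intensity there. By Lemma 4.1 with $Z=\{z,x\}$, the probability of destroying $\mathcal E$ is $h(x)\psi(u)(1+O(\delta))$.

It creates $\mathcal E$ only by guarding a point $x'\in R\cap B_t(x)$ of the process. Sum over $x'$ by the Mecke formula and use Lemma 4.1 with $Z=\{z,x,x'\}$. The probability of creating $\mathcal E$ is at most $2W^-\Lambda_R(x)+O(n^{-999})$.

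Integrating $\psi'/\psi$ and exponentiating, and using $\int_Bh\,d\nu\le\Lambda_R(z)\le\delta$, we obtain
$$\frac{\psi(0)}{\psi(1)}=1+\int_Bh\,d\nu+O\Big(\delta\Lambda_R(z)+\int_B\Lambda_R\,d\nu+n^{-1}\Big). \tag{4.5}$$

For $\theta$, the constraints (3.1) that involve $z$ have indicator $\iota=\mathbf 1\{z\notin B_t(y_a)\text{ for all }a\ne j\}$. With adjacency taken in $\theta^-$, (4.5) gives
$$\iota\,\frac{\psi(0)}{\psi(1)}=1+\int_Bh_{\tau_j}(T(x,y_j))\,\nu(dx)-\sum_{a\sim j}\mathbf 1\{z\in B_t(y_a)\}+\mathcal R. \tag{4.6}$$
Here $|\mathcal R|$ is at most a constant times the sum of the following terms, each of which has $\pi_\theta$-mean $\prec\rho\varepsilon w$.

(a) $\delta\Lambda_R(z)+\delta(1-\iota)+n^{-1}$. Use Lemma 2.1(ii) and (4.4).

(b) $\sum_{a\ne j}\Lambda(z,y_a)$. The walk from $z$ to $y_a$ has at least two steps.

(c) The number of $a\ne j$, not adjacent to $j$, with $z\in B_t(y_a)$. Each $a$ contributes $E\ell_t(T(y_j,y_a))$, again for a walk of at least two steps.

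(d) The number of pairs of neighbors $a,a'$ of $j$ with $z\in B_t(y_a)\cap B_t(y_{a'})$. Given $y_j$ and $z$, the two events are independent. So each pair contributes $\ell_t(T_{aj})\ell_t(T_{a'j})\prec\delta\varepsilon w$.

(e) $\int_B\Lambda_R\,d\nu$. Its mean is at most $\sum_a\int_0^tE\Lambda(x_s,y_a)\,ds$, where $x_s$ is a further step of length $s$ from $z$. The integrand is $\prec\rho\varepsilon(w+s^{-1/2})$ for $s\ge n^{-3}$, and is always at most $L$.

For every $y$, the first three terms on the right of (4.6) average to $1+\phi$ over $z\sim S_t(y_j,\cdot)$. Multiply by $v\psi(1)\le2W$ and integrate over the placements $y$ that satisfy (3.1). Nonseparated placements being negligible,
$$EI=(1+\phi)\,v\,EI^-+O_\prec(\rho\varepsilon wW).$$

For $\theta^0$ the point $z$ is uniform. Then $\Lambda_R(z)$, $\int_B\Lambda_R\,d\nu$ and $\mathbf 1\{z\in R\}$ all have mean $\prec n^{-1}$, so (4.5) gives $EI^0=v\,EI^-+O_\prec(W/n)$. Finally, $g=1+\phi+O_\prec(\rho\varepsilon w)$ by (4.4). ∎

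**4.3. Fluctuations.** We return to the sample of fixed size $N$. Write $\chi=\chi_t$ for the indicator of the set left uncovered by the caps $B_t(X_l)$, and put $V=\int\chi\,d\mu$.

**Lemma 4.3.** *Fix $y$, and let $s(y)=\min_lT(y,X_l)$. Let $\pi$ be $S_t(y,\cdot)$, the uniform law on $B_t(y)$, or $\mu$. Then $A=\int\chi\,d\pi$ satisfies*
$$A\prec v+\varepsilon,\qquad(\sqrt A-\sqrt v)^2\prec\varepsilon\{1+s(y)^{-1/2}\}.$$

*Proof.* In each case $\pi(B_t(x))\prec\varepsilon\{1+T(x,y)^{-1/2}\}$. Let $A_k$ be the $\pi$-measure left uncovered by the first $k$ caps, and put $p=t/n$. The decrement $\Delta_k=A_{k-1}-A_k$ has conditional mean $pA_{k-1}$, and
$$A_k-(1-p)^k=\sum_{i\le k}(1-p)^{k-i}(pA_{i-1}-\Delta_i).$$
Split $\Delta_i$ and its conditional mean according to whether $T(X_i,y)<1$. The near decrements are nonnegative and total $\prec\varepsilon\{1+s(y)^{-1/2}\}$. Their conditional means total $\prec\varepsilon$. The far terms are martingale differences bounded by $n^{o(1)}\varepsilon$.

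Fix $\eta>0$, put $a_k=(1-p)^k+n^\eta\varepsilon$, and stop when $A_k$ first exceeds $2a_k$. For each $k$, the stopped sum of far terms has predictable variation at most $n^{o(1)}\varepsilon a_k$. By Freedman's (1975) inequality, a martingale with increments at most $K_1$ and predictable variation at most $K_2$ is $\prec K_1+K_2^{1/2}$. So this sum is $\prec(\varepsilon a_k)^{1/2}\le n^{-\eta/2}a_k$.

Near decrements only lower $A_k$. Hence the probability of stopping is smaller than every power of $n$. Since $\eta$ is arbitrary and $(1-p)^N=v(1+O_\prec(n^{-1}))$, we get $A\prec v+\varepsilon$ and
$$A-v\prec(\varepsilon v)^{1/2}+\varepsilon\{1+s(y)^{-1/2}\}.$$
Finish with $(\sqrt A-\sqrt v)^2\le\min\{|A-v|,(A-v)^2/v\}$. ∎

By Fubini's theorem, such bounds may be used under integrals in $y$, with an expected error smaller than every power of $n$.

**Lemma 4.4.** *If $v\ge v_0$, then*
$$\operatorname{Var}J^-\prec n^{-1}e^{\tau^*}(W^-)^2,\qquad\operatorname{Var}V\prec v_0v^2,\qquad\operatorname{Var}(J-J^0)\prec\varepsilon v_0we^{\tau^*}WW^- .$$

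*Proof.* A superscript $(l)$ denotes deletion of $X_l$. We use the Efron–Stein inequality $\operatorname{Var}f\le\sum_lE(f-f^{(l)})^2$. Norms are taken with respect to $\mu$. The hypothesis gives $(v+\varepsilon)/n\le2v_0v$.

Let $M_a(x)$ be the $\pi_{\theta^-}$-mean of the product of the factors $\chi_\tau$, given $y_a=x$, and put $M=M_j$. Then
$$J^-=\int M\,d\mu,\qquad J-J^0=\int M\,(S_t\chi-V)\,d\mu .$$
Applying (4.2) to two copies of $\theta^-$ glued at $a$ gives $E\|M_a\|_2^2\le Ce^{\tau^*}(W^-)^2$. The same bound holds for $M_a^{(l)}$.

Deleting $X_l$ changes the functions $\chi_\tau$ only on the set $R_l$, the union of the caps $B_t(X_k)$ with $T(X_k,X_l)\le t$, including $k=l$. Hence
$$\|M-M^{(l)}\|_1\le\sum_a\int_{R_l}(M_a+M_a^{(l)})\,d\mu .$$
Binomial tail bounds give $\mu(R_l)\prec n^{-1}$. For fixed $x$ they also give
$$\sum_l\mathbf 1\{x\in R_l\}\prec1,\qquad\Pr(x\in R_l\mid X_k,\,k\ne l)\prec n^{-1}.$$
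Apply Cauchy–Schwarz on $R_l$. Then use the first of these bounds for $M_a$, and the second for $M_a^{(l)}$, which does not depend on $X_l$. The result is
$$\sum_lE\|M-M^{(l)}\|_1^2\prec n^{-1}e^{\tau^*}(W^-)^2. \tag{4.7}$$
This proves the first assertion.

The functions $\chi^{(l)}-\chi$ are indicators of disjoint sets, of total expected measure $\prec v$. Lemma 4.3, applied to $B_t(X_l)$ and the other points, shows that each set has measure $\prec(v+\varepsilon)/n\le2v_0v$. This proves the second assertion.

Since $S_t$ is a symmetric operator, deleting $X_l$ changes $J-J^0$ by
$$\int(M-M^{(l)})(S_t\chi^{(l)}-V^{(l)})\,d\mu+\int(S_tM-J^-)(\chi-\chi^{(l)})\,d\mu . \tag{4.8}$$
Wherever $M$ or $M^{(l)}$ is nonzero, every $X_k$ with $k\ne l$ is at distance at least $\tau_j\ge s_2$. There Lemma 4.3 gives $(S_t\chi^{(l)}-V^{(l)})^2\prec\varepsilon w(v+\varepsilon)$. By (4.7), the first integrals in (4.8) have expected sum of squares $\prec\varepsilon wv_0v\,e^{\tau^*}(W^-)^2$.

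By disjointness and Cauchy–Schwarz, the second integrals have sum of squares $\prec v_0v\|S_tM-J^-\|_2^2$. Moreover,
$$E\|S_tM-J^-\|_2^2=E\|S_tM\|_2^2-E(J^-)^2\prec\varepsilon w(W^-)^2 .$$
Indeed, (4.3) applies to both expectations. The first concerns two copies of $\theta^-$ joined through a vertex carrying no factor, and the second concerns two disjoint copies. ∎

*Proof of Proposition 3.1.* First let $v<v_0$. By (4.2)–(4.4), applied to one and to two disjoint copies of $\theta$,
$$EI\ge W(1-O_\prec(\varepsilon w)),\qquad EI^2\le W^2(1+O_\prec(\varepsilon w)).$$
Hence
$$E(\sqrt I-\sqrt W)^2\le E(I-W)^2/W\prec\varepsilon wW\le\varepsilon v_0wW^- .$$
The same holds for $gI^0$. Since $v_0\le\rho\varepsilon$, this case is complete.

Now let $v\ge v_0$. Put $D=J-I$ and $D^0=J^0-I^0$. Apply (4.2) to the set of placements violating (3.1), and to its square in two disjoint copies. With (4.4) this gives $ED^0\le\delta W$ and
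$$\operatorname{Var}D+\operatorname{Var}D^0\prec\delta\min(1,\varepsilon w)^2W^2 .$$
In the same way $\operatorname{Var}I^0\prec\delta W^2$. Since
$$I-gI^0=(J-J^0)-D+D^0-(g-1)I^0,$$
Lemmas 4.2 and 4.4 yield
$$E(I-gI^0)^2\prec\rho\,\varepsilon^2w^2e^{\tau^*}WW^- .$$
Outside the event $\mathcal B=\{I^0<W/8\}$ we have $(\sqrt I-\sqrt{gI^0})^2\le C(I-gI^0)^2/W$. This gives the required bound there.

On $\mathcal B$, one of $J^-<W^-/2$, $V<v/2$ and $D^0>W/8$ must occur. Chebyshev's inequality gives
$$\Pr(\mathcal B)\prec n^{-1}e^{\tau^*}+v_0+\delta\varepsilon w\prec\rho\,\varepsilon we^{\tau^*}.$$
Consequently
$$E(J^-;\mathcal B)\le2W^-\Pr(\mathcal B)+C\operatorname{Var}(J^-)/W^-\prec\rho\,\varepsilon we^{\tau^*}W^- .$$
It therefore suffices to show that $(\sqrt I-\sqrt{gI^0})^2\prec\varepsilon wJ^-$, up to a negligible error.

Both $I$ and $I^0$ are integrals over the placements $y$ counted by $I^-$, which have total measure at most $J^-$. At such a placement, all sample points and all other $y_a$ are at distance at least $s_2$ from $y_j$. The integrand for $I$ differs from $S_t\chi(y_j)$ by at most $m\ell(s_2)\prec\varepsilon w$. The integrand for $gI^0$ differs from $V$ by $O_\prec(\varepsilon w)$. By Lemma 4.3, the square roots of the two integrands differ by $O_\prec((\varepsilon w)^{1/2})$. Joint convexity of $(\sqrt x-\sqrt y)^2$ completes the proof. ∎

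## 5. Distance from the infinite-dimensional law

The inequality $\beta>\frac12$ is equivalent to $(1-c)(1+c)^5>(1+2c)^2$, that is, to $c^4+4c^3+5c^2<1$. Let $c_*$ be the positive root of
$$c^4+4c^3+5c^2=1,$$
and put
$$\alpha_*=\frac{-2}{\log(1-c_*^2)},\qquad b_*=\frac{c_*}{1+2c_*},\qquad d_n=\alpha_*\Big(\log n-\frac{3b_*}{6b_*-1}\log\log n\Big).$$
Numerically $c_*\approx0.3865$, $\alpha_*\approx12.36$ and $b_*\approx0.218$. We have $\beta(\alpha)>\frac12$ exactly when $\alpha>\alpha_*$.

TABLE 1. Values of $\beta(\alpha)$

| $\alpha$ | 2 | 5 | 10 | $\alpha_*$ | 20 | 50 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\beta$ | 0.22 | 0.36 | 0.47 | 0.50 | 0.57 | 0.69 | 0.77 | 1 |

With $b=b_*$ and $K_0$ as in Theorem 2.1, define
$$K=\int_0^\infty e^{-t}t^{2-4b}\int_0^ts^{-2b}(2e^{-s}-e^{-2s})\,ds\,dt-\frac{\Gamma(5-6b)}{2^{6-6b}(1-b)^2},\qquad\kappa=\frac{\sqrt K}{2K_0}.$$
Numerically $K\approx1.61$, $K_0\approx0.302$ and $\kappa\approx2.10$.

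**5.1. A lower bound from mutual pairs.** Let $Y$ be the number of points that belong to mutual pairs. Since $G$ has $n-Y/2$ edges, $Y$ can be read from the graph without its lengths.

Let $N_l$ be the number of points whose nearest neighbor is $l$. Deleting $l$ changes $Y$ by at most $2+2N_l$. Under $Q$, and under $P$ in every dimension, $N_l\prec1$ and
$$EN_l(N_l-1)\le\int_0^n\!\!\int_0^n\{1-\max(s,t)/n\}^{n-3}ds\,dt\le C .$$
Expose the vertices one at a time; under $Q$, expose $(T_{kl})_{k<l}$ with vertex $l$. The Efron–Stein and Burkholder inequalities give, in both models and for each fixed $p\ge2$,
$$\operatorname{Var}Y\le Cn,\qquad\|Y-EY\|_p\prec\sqrt n . \tag{5.1}$$
On the other hand, Theorem 2.1 gives
$$E_PY-E_QY\ge n\lambda/C-1 . \tag{5.2}$$
By Chebyshev's inequality, $\|P-Q\|\to1$ whenever $\sqrt n\lambda\to\infty$.

**5.2. The limiting profile.**

**Theorem 5.1.** *As $n\to\infty$, uniformly in $d\ge2$,*
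$$\|P_{n,d}-Q_n\|=2\Phi\big(\kappa\sqrt n\,(q_{n,d}-\tfrac12)\big)-1+o(1).$$

*Proof.* It is enough to consider sequences along which $d/\log n\to\alpha\in[0,\infty]$ and $\sqrt n\lambda\to\gamma\in[0,\infty]$.

If $\gamma=\infty$, both sides tend to 1. This covers $0<\alpha<\alpha_*$ by Lemma 2.1(i). It also covers $\alpha=0$, since $\lambda\ge\Psi_{d-1}(\frac12)\ge e^{-Cd}$. So assume $\gamma<\infty$ and $\alpha\ge\alpha_*$.

For $t\le L$ and large $n$, the score of $e=\{i,j\}$ satisfies $\phi_e\le1$ and
$$|\phi_e|\le\int_0^t\ell_t(s)\,ds+\sum_{a\ne i,j}\ell_t(T_{aj})\mathbf 1\{T_{aj}\le t\}. \tag{5.3}$$
Lemma 2.1(i) and $\ell\le1$ give $\int_0^L\ell(s)^kds\prec\varepsilon^k$ for $k=1,2,3$. Under $Q$ the summands in (5.3) are independent. Therefore, summing over available pairs,
$$E_Q\int_0^L\sum_e|\phi_e|^k\frac{dt}{n-t}\prec n\varepsilon^k\qquad(k=2,3). \tag{5.4}$$
Lemma 3.1 gives $\|P^*-Q\|\prec\sqrt n\,\varepsilon$. With Theorem 3.1,
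$$\|P-Q\|\prec n^{1/2-\beta}. \tag{5.5}$$
If $\alpha>\alpha_*$, both sides in the theorem therefore tend to 0.

Let $\alpha=\alpha_*$. Now $n\varepsilon^2=1$, so $\|P-P^*\|\to0$ by Theorem 3.1. We have
$$\log\frac{dP^*}{dQ}=\mathcal M-\int_0^L\sum_e\{\exp(\phi_e)-1-\phi_e\}\frac{dt}{n-t},$$
where $\mathcal M$ is the $Q$-compensated sum of the scores of the edges that appear by time $L$. Its predictable variation is
$$\mathcal V=\int_0^L\sum_e\phi_e^2\,\frac{dt}{n-t}.$$
By (5.4) with $k=3$, the subtracted term is $\mathcal V/2+o(1)$ in probability, and the Lindeberg condition holds.

We claim that $\mathcal V\to K\gamma^2$ in probability. Fix $t$. Under $Q$, the pairs with $T_{ij}\le t$ form an Erdős–Rényi graph of edge probability $t/n$ with independent uniform marks. The two-step neighborhoods of two given vertices converge to independent Poisson trees. So averages over $j$ of uniformly integrable functions of these neighborhoods converge in $L^1$ to their limiting means. In particular, the fraction of isolated vertices tends to $e^{-t}$.

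In the limit, edges of $G$ arrive at $j$ at rate 1 until the first arrival, and at rate $e^{-s}$ afterwards. Their intensity is thus $h_{\tau_j}(s)$, which has mean $2e^{-s}-e^{-2s}$.

By Lemma 2.1(iii), replacing $\ell_t(s)/\lambda$ by $s^{-b}t^{1-2b}$ changes $\phi_e/\lambda$ by $o(1)$ in $L^2$. The resulting variables have bounded third moments, since $3b<1$. By (3.2), their limit is minus the integral of $s^{-b}t^{1-2b}$ against the compensated edge process at $j$. Its second moment is
$$t^{2-4b}\int_0^ts^{-2b}(2e^{-s}-e^{-2s})\,ds .$$
When $j$ is isolated it equals $t^{2-3b}/(1-b)$. Counting each pair of isolated vertices only once, we obtain, in $L^1$,
$$\frac1{n^2\lambda^2}\sum_e\phi_e^2\to e^{-t}\Big\{t^{2-4b}\int_0^ts^{-2b}(2e^{-s}-e^{-2s})\,ds-\frac{e^{-t}t^{4-6b}}{2(1-b)^2}\Big\}.$$
The right side of (5.3) is independent of the event that $i$ is isolated. By Lemma 2.1(iii), the left side above therefore has mean at most $Ce^{-t}(1+t)^4$ for $t\le L$. Integration in $t$ proves the claim.

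Martingales whose predictable variations converge to a constant, and which satisfy the Lindeberg condition, are asymptotically normal with that variance (Rebolledo (1980)). Hence under $Q$, $\log(dP^*/dQ)$ converges in law to $N(-K\gamma^2/2,K\gamma^2)$. It follows that
$$\|P^*-Q\|=E_Q\Big(1-\frac{dP^*}{dQ}\Big)_+\to2\Phi(\gamma\sqrt K/2)-1 .$$
Finally, $\sqrt n(q_{n,d}-\frac12)\to K_0\gamma$ by Theorem 2.1. ∎

**5.3. The critical dimension and the rate.** Suppose $d/\log n\to\alpha_*$, and put $\tilde n=n/\sqrt d$. By (2.1) and (2.2),
$$(1-c_1^2)^{d/2}\asymp\tilde n^{-1},\qquad\lambda=\Psi_{d-1}\Big(\frac{c_1}{1+c_1}\Big)\asymp d^{-1/2}\Big\{\frac{1+2c_1}{(1+c_1)^2}\Big\}^{d/2}.$$
Consequently
$$\log(n\lambda^2)=\{1-2\beta(d/\log\tilde n)\}\log\tilde n-\tfrac12\log d+O(1).$$
Differentiation gives $\beta'(\alpha)=(\beta-1+3b)/\alpha$, so $2\beta'(\alpha_*)=(6b_*-1)/\alpha_*>0$. Taylor's formula with quadratic remainder yields
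$$\log(n\lambda^2)=\Big(\frac{6b_*-1}{\alpha_*}+o(1)\Big)(d_n-d)+O(1).$$
Sequences with $\alpha\ne\alpha_*$ were treated in the proof of Theorem 5.1. We have therefore proved the following result.

**Theorem 5.2.** *For any sequence $d=d(n)\ge2$, the distance $\|P_{n,d}-Q_n\|$ tends to 0 if and only if $d-d_n\to+\infty$. It tends to 1 if and only if $d-d_n\to-\infty$.*

Above the threshold, the count of mutual pairs still gives the right exponent.

**Theorem 5.3.** *If $d/\log n\to\alpha$ with $\alpha_*<\alpha<\infty$, then*
$$\|P_{n,d}-Q_n\|=n^{1/2-\beta(\alpha)+o(1)} .$$
*If $d/\log n\to\infty$, the distance is at most $n^{-1/2+o(1)}$.*

*Proof.* The upper bounds are (5.5). Let $\Delta_Y$ be the total variation distance between the two laws of $Y$. A maximal coupling and Hölder's inequality give
$$|E_PY-E_QY|\le\big(\|Y-E_QY\|_{L^p(P)}+\|Y-E_QY\|_{L^p(Q)}\big)\Delta_Y^{1-1/p}. \tag{5.6}$$
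For $\alpha_*<\alpha<\infty$, the left side is $n^{1-\beta+o(1)}=o(\sqrt n)$ by Theorem 2.1. The bracket is then $\prec\sqrt n$ by (5.1). Since $p$ is arbitrary, the lower bound follows. ∎

Theorems 5.2 and 5.3 remain true when the edge lengths are discarded. Discarding them cannot increase the distance, and the lower bounds use only $Y$. Inside the window, (5.1), (5.2) and (5.6) with $p=2$ keep $\Delta_Y$ away from 0.

## 6. Related work and additional results

Mutual neighbor probabilities for Poisson and locally Poisson samples were found by Clark and Evans (1955), Schwarz and Tversky (1980) and Cox (1981). Schilling (1986a) added the shared neighbor probabilities and the infinite-dimensional values, and Henze (1987) treated general densities. Newman, Rinott and Tversky (1983) obtained the high-dimensional Poisson limit for the number of points having a given nearest neighbor. Yao and Simons (1996) extended it to several ranks jointly. Terçariol, Kiipper and Martinez (2007) computed rank probabilities in the random link model and identified them with the high-dimensional limits. These results concern local statistics, with dimension and sample size taken to infinity one after the other.

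Total variation comparisons have been made for the random geometric graph, which records whether each distance is below one fixed level. The subject begins with Devroye, György, Lugosi and Udina (2011). Bubeck, Ding, Eldan and Rácz (2016) found the threshold $d\asymp n^3$ in the dense case. Their comparison of Wishart and Gaussian matrices also bears on $G$, but requires $d\gg n^3$, and we know of no earlier total variation result for $G$ in lower dimensions.

For geometric graphs of bounded mean degree, Liu, Mohanty, Schramm and Yang (2022) proved that geometry is lost when $d\ge C\log^{36}n$. Du, Mao, Sun, Wu and Xu (2026) obtained the sharp threshold for polynomial mean degree. Limiting profiles at critical dimension were found by Rácz and Richey (2019) and Mao and Wee (2026). An unmarked geometric graph does not determine $G$, and at bounded mean degree its triangles reveal the geometry whenever $d\ll\log^3n$.

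Two ideas used here have counterparts in the paper of Liu et al.: resampling a small part of the configuration with the rest held fixed, and following the uncovered part of the sphere by a martingale, as in Lemma 4.3.

Theorem 5.2 has two direct statistical consequences for uniform data on the sphere. First, when $d-d_n\to\infty$, any test based on $G$ and on independent labels or responses can be calibrated under $Q_n$, with an error in level of at most $\|P-Q\|\to0$. Second, the nearest neighbor graph, even with the ranking of its edge lengths, cannot asymptotically distinguish two dimensions that both exceed $d_n$ by amounts tending to infinity.

The restriction to first neighbors cannot be dropped.

**Theorem 6.1.** *If $d/\log n\to\alpha\in(0,\infty)$, the directed graph joining each point to its two nearest neighbors is at total variation distance $1-o(1)$ from its random link version.*

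*Proof.* Let $Y_3$ count the triples in which each member has the other two as its two nearest neighbors. Under the random link model, considering an endpoint of the longest side gives
$$EY_3\le\int_0^n3t^2(1-t/n)^{n-3}dt=O(1).$$
On the sphere, triples with all sides at most 1 give $EY_3\ge n\lambda/C=n^{1-\beta+o(1)}$.

Outside an event of probability $O(n^{-8})$, all degrees in the graph $\{T_{ij}\le L\}$ lie between 3 and $\log^2n$. Deleting a point then changes $Y_3$ by at most the number of triangles of this graph that contain the point or one of its neighbors. The sum of the squared changes is at most a power of $\log n$ times the total number of triangles. That number has mean $\prec n\varepsilon$ by (2.5).

The Efron–Stein inequality gives $\operatorname{Var}Y_3\prec n^{1-\beta}$. Since $\beta<1$, $Y_3\to\infty$ in probability on the sphere, while it stays bounded in probability under the random link model. ∎

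The threshold for two or more neighbors, and the corresponding problem for non-uniform distributions, are not determined here.
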